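# A Short Proof of the Training Accuracy Bound for AdaRank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic question about an algorithm that directly optimizes an evaluation measure in Information Retrieval (IR) is how much accuracy it secures on its training data. Xu, Li, Liu, Peng, Lu, and Ma answer this question for AdaRank with a lower bound containing one factor per round. Their proof uses an estimate designed for signed classification margins, which has to be evaluated at exactly the optimal weight of the weak ranker. This paper proves the same bound, under the same assumptions, without that estimate or its evaluation. Because IR measures are nonnegative, each factor can be read off from Bernoulli's inequality and the concavity of the square root. The argument treats all rounds together and applies to a half-line of weights containing the one that AdaRank uses.

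*Key words:* Learning to rank, Boosting, Training accuracy

## 1. Introduction

AdaRank [6, 7] builds a ranking model by adding weak rankers one at a time, giving more weight in each round to the queries that are ranked poorly so far. Quality is judged by a measure with values in $[0,1]$, such as Mean Average Precision (MAP) or Normalized Discounted Cumulative Gain (NDCG).

The guarantee for the algorithm is Theorem 4 of Xu et al. [7], which bounds the training accuracy from below. We regard it as the main theorem of that paper, since the other three follow from term-by-term comparisons. The work in its proof lies in obtaining a factor $\sqrt{1-\varphi^2}$ from a weak ranker with weighted accuracy $\varphi$ and weight $\alpha$.

Two questions arise. (1) Can this factor be obtained without calculating with the formula for $\alpha$? (2) What property of $\alpha$ makes the theorem work? We answer them as follows.

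(1) It can. The weight visibly satisfies $e^{-2\alpha}\le 1-\varphi$, so Bernoulli's inequality gives $e^{-\alpha x}\le\sqrt{1-\varphi x}$ for $x\in[0,1]$. Averaging over accuracies $x$ with mean $\varphi$ gives the factor.

(2) The inequality $e^{-2\alpha}\le 1-\varphi$ is sufficient by itself.

Section 2 reviews earlier proofs, and Section 3 fixes the notation. The theorem is stated in Section 4 and the proofs are compared in Section 5. Section 6 concludes, and Appendix A contains the complete proof.

## 2. Related Work

Earlier analyses of a boosting round use two kinds of estimates.

First, one can work on $[0,1]$ with Bernoulli's inequality,

$$(1-p)^x\le 1-px\qquad(0\le p<1,\ 0\le x\le 1).\tag{1}$$

It holds because the left side is convex in $x$ and the two sides agree at $x=0$ and $x=1$. Freund and Schapire [2] use it to analyze Hedge and AdaBoost, and it is standard in the multiplicative weights method [1]. In the AdaBoost analysis of [2], the square root comes from the threshold of the final vote, and the final factor from optimizing the weights.

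Second, one can work on $[-1,1]$ with the inequality

$$e^{-\alpha x}\le\frac{1+x}{2}e^{-\alpha}+\frac{1-x}{2}e^{\alpha},\tag{2}$$

and evaluate the average of its right side at the minimizing $\alpha$. This method is due to Schapire and Singer [5]. Nock and Nielsen [4] use a form of (2) with the minimizer already substituted. Xu and Li [6] and Xu et al. [7] apply the method to AdaRank. Theirs is the only earlier proof of the AdaRank bound that we know of. (See [3] for a survey of learning to rank.)

This paper uses an estimate of the first kind. The idea of following the total exponential weight through the rounds comes from [2, 5]. Its adaptation to ranking, including the correction terms $\delta_i^t$ below and the final use of $1-x\le e^{-x}$, comes from [6, 7]. Our contribution is the way a single round is bounded.

## 3. Learning to Rank

The training set is $S=\{(q_i,\mathbf d_i,\mathbf y_i)\}_{i=1}^m$, where $q_i$ is a query, $\mathbf d_i$ its list of documents, and $\mathbf y_i$ their relevance labels. Sorting $\mathbf d_i$ by a scoring function $g$ gives a permutation $\pi(q_i,\mathbf d_i,g)$. As in [7], the evaluation measure $E$ is an arbitrary function with values in $[0,1]$. We abbreviate

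$$E_i(g)=E(\pi(q_i,\mathbf d_i,g),\mathbf y_i).$$

## 4. Training Accuracy of AdaRank

### 4.1. The Algorithm

AdaRank starts with $f_0=0$ and $P_1(i)=1/m$. In round $t=1,\dots,T$ it obtains a weak ranker $h_t$, by any method, and sets

$$\varphi(t)=\sum_{i=1}^m P_t(i)E_i(h_t),\qquad \alpha_t=\frac12\ln\frac{1+\varphi(t)}{1-\varphi(t)},\tag{3}$$

$$f_t=f_{t-1}+\alpha_th_t,\qquad P_{t+1}(i)=\frac{e^{-E_i(f_t)}}{\sum_{j=1}^m e^{-E_j(f_t)}}.\tag{4}$$

The definition of $\alpha_t$ presupposes $\varphi(t)<1$. Since $1+\varphi(t)\ge1$, the weight satisfies

$$e^{-2\alpha_t}\le 1-\varphi(t).\tag{5}$$

The failure of $E_i$ to be linear is recorded by

$$\delta_i^t=E_i(f_t)-E_i(f_{t-1})-\alpha_tE_i(h_t),\qquad \delta^t_{\min}=\min_i\delta_i^t.\tag{6}$$

The proof in [7] treats the accuracy $E_i(f_0)$ of the empty model as zero. We allow any value in $[0,1]$, which covers that convention and every rule for breaking ties.

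### 4.2. The Bound

**Theorem 1** (Theorem 4 of [7]). *After $T$ rounds, the model built by AdaRank satisfies*

$$\frac1m\sum_{i=1}^m E_i(f_T)\ \ge\ 1-\prod_{t=1}^T e^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}.$$

Appendix A gives the proof. It uses no property of $\alpha_t$ other than (5), so it also establishes the following extension.

**Corollary 2.** *Theorem 1 remains true if the algorithm is run with any weights $\alpha_t\ge-\frac12\ln(1-\varphi(t))$, with $f_t$, $P_{t+1}$, and $\delta_i^t$ defined from these weights by (4) and (6).*

For small $\varphi(t)$, the least weight allowed is about half of the weight in (3).

## 5. Discussions

We compare the new proof with the earlier one in its most compact form, leaving aside the auxiliary notation and the repeated calculation for the first round in [7]. Dropping the index $t$, both proofs need

$$\sum_i P(i)e^{-\alpha E_i(h)}\le\sqrt{1-\varphi^2}.$$

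The earlier proof enlarges the range of the measure to $[-1,1]$ and averages (2), which gives the upper bound

$$B(\alpha)=\frac{1+\varphi}{2}e^{-\alpha}+\frac{1-\varphi}{2}e^{\alpha}.$$

It then expresses $e^{\alpha}$ and $e^{-\alpha}$ as radicals using (3), and combines the two terms into $\sqrt{1-\varphi^2}$. The new proof uses two textbook convexity facts in place of (2) and this evaluation. It has no growing exponential to balance and no identity to verify. The square root comes from the $\frac12$ in (3), and $\varphi^2$ is the average of $\varphi E_i(h)$.

The two estimates are not rearrangements of each other. By the inequality of arithmetic and geometric means, $B(\alpha)>\sqrt{1-\varphi^2}$ for every weight other than the one in (3). For example, with $\varphi=3/5$ and $\alpha=\ln(8/5)$, condition (5) holds and the new estimate gives $0.8$, while $B(\alpha)=0.82$.

The simplification has limits. The earlier proof is already elementary, and we keep its outer frame. We also make real use of the assumption $E\in[0,1]$ of [7]. For measures with negative values, which the conference paper [6] permits, one should still use (2).

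## 6. Conclusion and Future Work

We have proved the training accuracy bound for AdaRank from the single condition $e^{-2\alpha_t}\le1-\varphi(t)$ on the weights. The usefulness of the bound still depends on the terms $\delta^t_{\min}$, which may be negative and which vary with $\alpha_t$. It would be of interest to learn whether the freedom given by Corollary 2 can be used to keep these terms under control on real data.

## A. Proof of Theorem 1

**Proof** Let $Z_0=m$ and $Z_t=\sum_i e^{-E_i(f_t)}$ for $t\ge1$. Then $e^{-E_i(f_{t-1})}\le Z_{t-1}P_t(i)$: this is an equality for $t\ge2$ by (4), and it holds for $t=1$ because $E_i(f_0)\ge0$. Hence, in every round,

$$
\begin{aligned}
\frac{Z_t}{Z_{t-1}}
&\le e^{-\delta^t_{\min}}\sum_{i=1}^m P_t(i)\,e^{-\alpha_tE_i(h_t)}\\
&\le e^{-\delta^t_{\min}}\sum_{i=1}^m P_t(i)\sqrt{1-\varphi(t)E_i(h_t)}\\
&\le e^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}.
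\end{aligned}
$$

The first line uses (6). The second uses $e^{-2\alpha_tx}\le(1-\varphi(t))^x\le1-\varphi(t)x$ for $x\in[0,1]$, which is (5) followed by (1). The third is the concavity of the square root.

Multiplying over $t$ and using $1-x\le e^{-x}$, we obtain

$$1-\frac1m\sum_{i=1}^m E_i(f_T)\ \le\ \frac{Z_T}{Z_0}\ \le\ \prod_{t=1}^T e^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}.\qquad\blacksquare$$
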